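# Optimal Recovery Bounds in Over-Realized Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionaries are often trained with more atoms, $p'$, than the $p$ that generated the data. Sulam, You and Zhu proposed a bound on the recovery error of such models in terms of their 1-sparse risk. They left open whether one can instead use the $k$-sparse risk, which is the one minimized in training. We answer this question without any assumption on the learned dictionary. For fixed sparsity and conditioning of the true model, and coefficients with a bounded density, every dictionary with training risk $\mathcal R_n$ on $n$ samples has recovery error at most of order
$$\big((p'/p)^{2k}\,\mathcal R_n\big)^{1/3}+\frac{p'}{p^2}+\frac{p'\log^2(p'n)}{n}.$$
For $p'\ge(2+\eta)p$, all three terms are optimal, apart from the logarithm. For $p'\le(2-\eta)p$ and large $p$, the dependence on the risk becomes linear and the middle term disappears. As a consequence, a dictionary of any width can be distilled to $p$ atoms whose risk bounds its recovery error from both sides.

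## 1 Introduction

In the sparse representation model, a signal $x\in\mathbb R^d$ is a combination of $k$ columns, or atoms, of a dictionary $D_0\in\mathbb R^{d\times p}$. Dictionary learning estimates $D_0$ by looking for a matrix $\hat D$ that represents the training samples sparsely and accurately. Buhai et al. (2019) and Sulam, You and Zhu (2020) observed that the true atoms are found more reliably when $\hat D$ is *over-realized*, that is, when it has $p'>p$ columns.

The main theorem of Sulam et al. compares the recovery error with the loss incurred when each sample is approximated by a single atom. For $k\ge2$ this loss does not vanish even at $D_0$, and the theorem subtracts a correction involving the unknown cross-coherence of $\hat D$ and $D_0$. They left open our first question: *does a small $k$-sparse training risk certify recovery?* We show that it does for widths up to order $p^2$, and we determine the best possible form of the certificate. It is linear in the risk below twice the true size, and a cube root of the risk above.

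Our second question is: *can one certify an estimate of arbitrary width?* Its own risk cannot do this, but we show that the risk of its best $p$ atoms can.

The closest earlier guarantees restrict either the width or the geometry of the estimate. Garfinkle and Hillar (2019) allow an unconstrained oversized estimate and treat deterministic data. They require a uniformly small residual on more than $(k-1)\binom{p'}{k}$ samples per support. For $k\ge2$ they guarantee at most $2p-p'$ recovered atoms, hence none once $p'\ge2p$. Peng, Kleinberg and Garg (2026) and Nelson, Karaletsos and Locatello (2026) allow more general support distributions than we do. Their results are at the population level and impose restricted isometry conditions on the *learned* dictionary. In the negative direction, Chidambaram et al. (2023) show that, under noise, a sufficiently wide dictionary can have smaller loss than $D_0$ while failing to recover it. Our bounds hold for finite samples and for all estimates, including those with repeated or nearly dependent atoms, and they come with matching examples.

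**Overview.** Section 2 describes the model and the earlier bound. Section 3 states the recovery guarantees and their optimality. Section 4 treats distillation, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal D_p$ be the set of $d\times p$ matrices with unit columns, and let $k\ge2$ and $p'\ge p\ge2k$. The true dictionary $D_0\in\mathcal D_p$ has atoms $a_i$, and the estimate $\hat D\in\mathcal D_{p'}$ has atoms $b_l$. A sample is $x=D_0\gamma$. The support $S$ of $\gamma$ is a uniform $k$-subset of $[p]$, and its entries on $S$ are i.i.d. with mean zero and variance one. To this model of Sulam et al. we add two assumptions.

* **(A1)** For some $\sigma\in(0,1]$, $\|D_0z\|\ge\sigma\|z\|$ for all $2k$-sparse $z$.
* **(A2)** The nonzero coefficients have a density bounded by some $\kappa\ge1$.

Set $\lambda=\|D_0\|/\sigma$, where $\|D_0\|$ is the operator norm. Note that $1/\sigma\le\lambda$. For normalized Gaussian dictionaries with $p/d$ bounded and $k/d$ small, $\lambda$ is bounded with high probability. Some condition like (A2) is necessary, as Section 3 shows. We write
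$$L=\frac{p'}p,\qquad N=\binom{p'}k\Big/\binom pk\in[L^k,(eL)^k],\qquad K=\frac{400\,\kappa k^7\lambda^4}{\sigma^2}.$$
Unless stated otherwise, $C$ and $c$ are positive constants depending only on $k,\lambda,\kappa$ and, where it appears, $\eta\in(0,1]$.

For a $k$-subset $T\subset[p']$, let $V_T=\operatorname{span}\{b_l:l\in T\}$, and let $r(x)=\min_T\operatorname{dist}(x,V_T)$. The $k$-sparse loss is $f_x^{[k]}(\hat D)=r(x)^2/2$. Its expectation is $\mathcal R(\hat D)$, and its average over $n$ independent samples is $\mathcal R_n(\hat D)$.

**Recovery.** We use the error measure of Sulam et al.,
$$d(D_0,\hat D)=\frac1p\sum_{i=1}^p\min_{l,\pm}\|a_i\pm b_l\|^2 .$$
Let $\delta_i=\min_l\sin\angle(a_i,b_l)$, and let $F(s)$ be the fraction of indices $i$ with $\delta_i>s$. Then
$$\frac2k\,\mathcal R(\hat D)\le\frac1p\sum_i\delta_i^2\le d(D_0,\hat D)\le\frac2p\sum_i\delta_i^2=4\int_0^1sF(s)\,ds.\tag{1}$$
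The lower bound on $d$ by the risk is due to Sulam et al. It follows by projecting $x$ onto the span of the learned atoms nearest to those in $S$. The other inequalities use $\sin^2\phi\le2-2|\cos\phi|\le2\sin^2\phi$.

**Generalization gap.** Using the uniform bound of Gribonval et al. (2015), the main theorem of Sulam et al. states that
$$\frac k4\,d(D_0,\hat D)\le\frac1n\sum_{u=1}^nf^{[1]}_{x_u}(\hat D)-\zeta_k(k-1)+O\Big(\sqrt{dp'\log n/n}\Big),\tag{2}$$
where $\zeta_k$ depends on coherences.

We do not use (2), since in this form, taken from the arXiv version, it can fail. Let $k=2$, let the coefficients be Gaussian, and let $\hat D=D_0$ have coherence $\mu\le1/2$. Then $\zeta_2=1-2\mu^2\ge1/2$, while $\mathbb Ef^{[1]}\le\frac12\mathbb E\min(\gamma_1^2,\gamma_2^2)=\frac12-\frac1\pi$. The right side is therefore negative for large $n$. The difficulty is that the best single atom depends on the coefficients.

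In our bounds, the generalization term is
$$\varepsilon_n=\varepsilon_n(p')=C_0\,\frac{p'(k\log p'+\log n)^2+\log(1/\xi)}{n},$$
where $\xi\in(0,1)$ is the failure probability and $C_0$ is a sufficiently large absolute constant.

## 3 Certifying over-realized dictionaries

An example shows what a certificate has to overcome. Fix a unit vector $u$ and nonzero weights $w_j$. For small $\epsilon$, the vectors $a_j+w_ju/\epsilon$ all point almost along $\pm u$. Nevertheless, they represent $\sum_{j\in S}\gamma_ja_j$ exactly whenever $\sum_{j\in S}w_j\gamma_j=0$. With several weights per atom, sparse coding can choose among them to make this sum nearly vanish.

If the coefficients are random signs and $k$ is even, the weights $\pm1$ give zero risk with $2p$ atoms, all near one line. This is why we assume (A2). For continuous coefficients the cancellation is only approximate, and the results below quantify it.

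### 3.1 Recovery guarantees via the $k$-sparse risk

The central lemma compares the distribution of the atom errors with that of the residual.

**Lemma 3.1.** *Let $\hat D\in\mathcal D_{p'}$ and $s\in(0,1]$.*

*(a) For every $t>0$,*
$$F(s)\le\mathbb P(r>t)+\frac{KNt}{s}+\frac{4k\lambda^2p'}{p^2}.$$

*(b) If $p'\le(2-\eta)p$ and $p\ge C$, then $F(s)\le C\,\mathbb P(r>s/C)$.*

Replacing these probabilities by training frequencies gives the main result.

**Theorem 3.2.** *With probability at least $1-\xi$, the following hold for all $\hat D\in\mathcal D_{p'}$ simultaneously.*

*(a) At every width,*
$$d(D_0,\hat D)\le24\big(K^2N^2\,\mathcal R_n(\hat D)\big)^{1/3}+\frac{8k\lambda^2p'}{p^2}+2\varepsilon_n .$$

*(b) If $p'\le(2-\eta)p$ and $p\ge C$, then*
$$d(D_0,\hat D)\le C\big(\mathcal R_n(\hat D)+\varepsilon_n\big).$$
*If moreover $\varepsilon_n\le c/p$, then $d(D_0,\hat D)\le C\,\mathcal R_n(\hat D)$.*

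*Both parts also hold deterministically with $\mathcal R$ in place of $\mathcal R_n$ and $0$ in place of $\varepsilon_n$.*

Unlike (2), the bound depends on $\hat D$ only through its width and a risk that vanishes at the truth. Its generalization term is of order $p'/n$ up to logarithms, rather than $\sqrt{dp'/n}$. For fixed $k,\lambda,\kappa$, every empirical risk minimizer is thus consistent when $p'=o(p^2)$ and $p'\log^2(p'n)=o(n)$.

Exact sparse coding is not needed to apply the theorem, since any $k$-sparse pursuit gives an upper bound on $\mathcal R_n$. Noise is covered too. If one observes $x_u+v_u$ with arbitrary $v_u$, then $\mathcal R_n$ is at most twice the observed risk plus $\frac1n\sum_u\|v_u\|^2$.

The proof, in Appendix A, matches subspaces first and atoms second. This plan goes back to Aharon et al. (2006) and Hillar and Sommer (2015), and is also followed by Garfinkle and Hillar and by Peng et al. Our task is to carry it out with no control on the conditioning of $\hat D$.

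For part (a), a learned subspace can be close to only one true subspace, so an average true support has at most $N$ candidates. A counting argument controls the learned subspaces that match only partially. Each relevant learned atom is then assigned to one true atom, its *anchor*, and a dimension count produces the term $p'/p^2$. For part (b), we show that hiding even one true atom forces almost every other true atom to be the anchor of two learned atoms, modulo a small random subspace.

### 3.2 Optimality of the guarantees

In this subsection the coefficients also have a finite third moment, on which the constants may depend.

**Theorem 3.3.** *Let $\rho\ge0$.*

*(a) If $p'\ge(2+\eta)p$, some $\hat D\in\mathcal D_{p'}$ has $\mathcal R(\hat D)\le\rho$ and*
$$d(D_0,\hat D)\ge c\min\big\{1,\ (L^{2k}\rho)^{1/3}+p'/p^2\big\}.$$

*(b) If $p'\ge(2+\eta)p$, then with probability at least $0.9$ some $\hat D\in\mathcal D_{p'}$ has $\mathcal R_n(\hat D)\le\rho$ and*
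$$d(D_0,\hat D)\ge c\min\big\{1,\ (L^{2k}\rho)^{1/3}+p'/p^2+p'/n\big\}.$$

*(c) If $n\le p(p'-p)/k$, some $\hat D\in\mathcal D_{p'}$ has $\mathcal R_n(\hat D)=0$ and $d(D_0,\hat D)\ge\sigma^2/p$.*

These examples exist for every $D_0$ satisfying (A1). Together, the two theorems give, for $p\ge C$,
$$\sup_{\mathcal R(\hat D)\le\rho}d(D_0,\hat D)\asymp\begin{cases}\min\{1,\rho\},&p\le p'\le(2-\eta)p,\\[2pt] \min\{1,\ (L^{2k}\rho)^{1/3}+p'/p^2\},&p'\ge(2+\eta)p.\end{cases}\tag{3}$$
For the lower bound in the first line, deform a dictionary containing $D_0$ continuously into one whose columns all equal $a_1$. The error takes every value in $[0,\sigma^2]$, and (1) bounds the risk along the way.

Part (c) shows that the condition $\varepsilon_n\le c/p$ for exact recovery in Theorem 3.2(b) is also sharp up to logarithms when $p'\ge(1+\eta)p$.

## 4 Distilling a model of any width

By (3), the risk of a very wide dictionary says little about its atoms. Pruning restores this information. Let $\tilde D$ consist of the $p$ columns of $\hat D$ that jointly have the smallest training risk. Put $\Gamma_n=\max_i\frac pn\sum_{u=1}^n\gamma_{u,i}^2$, which tends to $k$ almost surely as $n\to\infty$.

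**Theorem 4.1.** *Let $p\ge C$. With probability at least $1-\xi$, for all $p'\ge p$ and all $\hat D\in\mathcal D_{p'}$,*
$$\frac{2}{k\Gamma_n}\mathcal R_n(\tilde D)\le d(D_0,\hat D)\le d(D_0,\tilde D)\le C\big(\mathcal R_n(\tilde D)+\varepsilon_n(p)\big).$$
*The last two inequalities hold for any choice of $p$ columns.*

Neither the constants nor the generalization term depend on $p'$. Finding the best $p$ columns is a combinatorial problem. The upper bound, however, also certifies the output of cheap rules, such as the usage-based pruning of Sulam et al.

## 5 Final Remarks

The $k$-sparse risk certifies recovery in over-realized models, and (3) gives the optimal certificate up to constants outside a window around $p'=2p$. The transition inside that window remains open. So does the best dependence on $k$ and $\lambda$: our optimality claims hold with these parameters fixed. Finally, the results describe all dictionaries of small risk, but do not explain why extra atoms help an algorithm find one.

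# Appendix

## A Recovery Guarantees

We write $P_V$ for the orthogonal projection onto $V$, and $P_V^\perp$ for the complementary projection.

Livshyts, Paouris and Pivovarov (2016), sharpening a result of Rudelson and Vershynin, proved the following. If a random vector has independent coordinates with densities at most $\kappa$, then its orthogonal projection onto any $j$-dimensional subspace has density at most $(\sqrt2\kappa)^j$. A ball of radius $\rho$ in $\mathbb R^j$ has volume at most $(2\rho)^j$. Hence, if a matrix $H$ has $j\ge1$ singular values at least $\vartheta>0$,
$$\mathbb P\big(\|H\gamma_S\|\le t\mid S\big)\le(3\kappa t/\vartheta)^j.\tag{4}$$

### A.1 Matching subspaces

The next two lemmas will also be applied to a projected dictionary, so we state them in slightly greater generality. Here $k\ge1$, the matrix $A$ has $p\ge2k$ columns $a_i$ of norm *at most* one and satisfies (A1), and $\lambda$ is any upper bound on $\|A\|/\sigma$. For an index set $I$, let $X_I=\operatorname{span}\{a_i:i\in I\}$. For a $k$-set $S$ and a subspace $V$ of dimension at most $k$, put
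$$e(S,V)=\|P_V^\perp A_S\|,\qquad\theta=\frac{\sigma^2}{4k}.$$
Let $j(S,V)$ count the singular values of $P_V^\perp A_S$ that exceed $\theta$. A nonzero vector $v$ is *aligned* with $S$ if $\operatorname{dist}(v,X_S)\le\frac{\sigma}{4k}\|v\|$.

**Lemma A.1.**

*(i) If $e(S,V)<\sigma$, then $\dim V=k$ and $\operatorname{dist}(v,X_S)\le e(S,V)\|v\|/\sigma$ for all $v\in V$. In particular, if $e(S,V)\le\theta$, every nonzero $v\in V$ is aligned with $S$.*

*(ii) If $v$ is aligned with some support, then some index belongs to every support with which $v$ is aligned. We fix one such index and call it the anchor of $v$.*

*(iii) Any two supports satisfy $|S\setminus S'|\le j(S,V)+j(S',V)$.*

*Proof.* (i) By (A1), $\|P_V^\perp y\|\le e(S,V)\|y\|/\sigma$ for $y\in X_S$. Thus $P_V$ is injective on $X_S$, and $\dim V=k$. The claim follows because the largest principal angle between subspaces of equal dimension is symmetric in the two subspaces.

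(ii) Let $\|v\|=1$ and $\|v-Az\|\le\sigma/(4k)$, with $z$ supported on $S$. Then $\|Az\|\ge3/4$, so $|z_i|\ge3/(4k)$ for some $i$. If $z'$ is a corresponding vector for another support $S'$, then (A1) gives $\|z-z'\|\le1/(2k)$. Hence $z_i'\ne0$ and $i\in S'$.

(iii) Write $j=j(S,V)$ and $j'=j(S',V)$. There are subspaces $Z\subset\mathbb R^S$ and $Z'\subset\mathbb R^{S'}$, of dimensions $k-j$ and $k-j'$, on which $\|P_V^\perp Az\|\le\theta\|z\|$. The space $Z\cap\mathbb R^{S\setminus S'}$ is orthogonal to $Z'$ and has dimension at least $|S\setminus S'|-j$. Every nonzero $z$ in their direct sum is $2k$-sparse and satisfies
$$\|P_V^\perp Az\|\le\sqrt2\,\theta\|z\|<\|Az\|.$$
So $P_VA$ is injective on this sum, which gives $k-j'+|S\setminus S'|-j\le k$. ∎

**Lemma A.2.** *Let $N\ge1$, and let $\mathcal V$ be a family of at most $N\binom pk$ subspaces of dimension at most $k$. For $x=A\gamma$, $t>0$ and $s\in(0,1]$,*
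$$\mathbb P\big(\exists V\in\mathcal V:\ e(S,V)>\theta s,\ \operatorname{dist}(x,V)\le t\big)\le KNt/s.$$

*Proof.* Put $\tau=2t/\sigma$. The event $\min_{i\in S}|\gamma_i|<\tau$ has probability at most $4k\kappa t/\sigma$, and we set it aside.

Fix $V\in\mathcal V$. Call a support $S$ *feasible* if some $z\in\mathbb R^S$ has $|z_i|\ge\tau$ for all $i\in S$ and $\operatorname{dist}(Az,V)\le t$. Only feasible supports remain to be considered.

*Counting extensions.* For a set $I$ with $|I|<k$, define
$$V^I=P_{X_I}^\perp V,\qquad H(I)=\{i:\|P_{V^I}a_i\|^2\ge\sigma^2/(4k)\}.$$
Since $\sum_i\|P_{V^I}a_i\|^2\le k\|A\|^2$, we have $|H(I)|\le h:=4k^2\lambda^2$.

Suppose $S\supset I$ is feasible, with witness $z$. Let $z'$ be the restriction of $z$ to $S\setminus I$, and let $y=P_{X_I}^\perp Az$. By (A1), $\|y\|\ge\sigma\|z'\|\ge2t$. Also $\operatorname{dist}(y,V^I)\le t$. Therefore
$$\frac\sigma2\|z'\|\le\|P_{V^I}y\|=\|P_{V^I}Az'\|\le\sqrt k\,\|z'\|\max_{i\in S\setminus I}\|P_{V^I}a_i\|.$$
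So $S\setminus I$ meets $H(I)$. Adding one index at a time, we see that at most $h^{k-|I|}$ feasible supports contain $I$.

*Supports with $e(S,V)>\theta$.* Let $S_0$ minimize $j(\cdot,V)$. If $j(S,V)=j\ge1$, then Lemma A.1(iii) shows that $S$ contains a subset of $S_0$ of size $k-g$, where $g=\min(2j,k)$. The number of feasible such supports is at most $\binom kgh^g\le(kh)^{2j}$. By (4),
$$\sum_{S\text{ feasible},\ e(S,V)>\theta}\mathbb P\big(\operatorname{dist}(x,V)\le t\mid S\big)\le\sum_{j\ge1}q^j,\qquad q=\frac{3\kappa(kh)^2t}{\theta}=\frac{192\kappa k^7\lambda^4t}{\sigma^2}.$$
If $q>1/2$, the asserted bound exceeds one. Otherwise the sum is at most $2q$.

*Supports with $\theta s<e(S,V)\le\theta$.* By Lemma A.1(iii), there is at most one. By (4), its conditional probability is at most $3\kappa t/(\theta s)$.

Each support has probability $1/\binom pk$. Summing over $V$, the total is at most
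$$\frac{4k\kappa t}\sigma+N\Big(2q+\frac{12k\kappa t}{\sigma^2s}\Big)\le\frac{KNt}s.\qquad∎$$

### A.2 Proof of Lemma 3.1(a)

From now on $A=D_0$. Call $S$ *matched* if $e(S,V_T)\le\theta s$ for some $T$. By Lemma A.2,
$$\mathbb P(S\text{ is not matched})\le\mathbb P(r>t)+KNt/s.\tag{5}$$

Let $W_j$ be the span of the vectors $b_l-\langle b_l,a_j\rangle a_j$, over all learned atoms $b_l$ with anchor $j$. These spaces do not depend on $S$. They satisfy $W_j\perp a_j$ and $\sum_j\dim W_j\le p'$. For $j\in S$, define
$$\phi_j=\sigma^{-2}\sum_{i\in S\setminus\{j\}}\|P_{W_j}a_i\|^2.$$
Two given distinct indices both lie in $S$ with probability at most $k^2/p^2$. Thus
$$\mathbb E\sum_{j\in S}\phi_j\le\frac{k^2}{\sigma^2p^2}\sum_j\|P_{W_j}A\|_F^2\le\frac{k^2\lambda^2p'}{p^2}.\tag{6}$$
By (A1), $\|P_{X_S}v\|\le\|A_S^\top v\|/\sigma$ for every $v$. Hence any orthonormal vectors $v_1,\dots,v_g\in W_j$ satisfy
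$$\sum_{u=1}^g\|P_{X_S}v_u\|^2\le\phi_j.\tag{7}$$

Let $S$ be matched by $T$. By Lemma A.1, the $k$ atoms in $T$ are linearly independent and have anchors in $S$. Let $n_j$ of them have anchor $j$.

The span of these $n_j$ atoms meets $a_j^\perp$ in a space of dimension at least $n_j-1$, contained in $W_j\cap V_T$. Each unit vector $v$ in that space is aligned with $S$, so $\|P_{X_S}v\|^2\ge1/2$. Then (7) gives $n_j-1\le2\phi_j$. Since $\sum_{j\in S}n_j=k$,
$$\#\{j\in S:n_j=0\}=\sum_{j\in S}(n_j-1)_+\le2\sum_{j\in S}\phi_j.$$
Also, at most $2\sum_{j\in S}\phi_j$ indices have $\phi_j>1/2$.

For any remaining $j\in S$, take an atom $b$ in $T$ with anchor $j$, and put $w=b-\langle b,a_j\rangle a_j\in W_j$. By (7), $\operatorname{dist}(w,X_S)\ge\|w\|/\sqrt2$. Since $b-w\in X_S$,
$$\delta_j\le\|w\|\le\sqrt2\operatorname{dist}(b,X_S)\le\sqrt2\,\theta s/\sigma\le s.$$
So a matched support contains at most $4\sum_{j\in S}\phi_j$ indices with $\delta_j>s$. As $F(s)=\frac1k\mathbb E\,\#\{j\in S:\delta_j>s\}$, the result follows from (5) and (6). ∎

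### A.3 Proof of Lemma 3.1(b)

We show that, for a sufficiently small constant $\zeta>0$ and $p\ge C$, no index $i$ and no $t>0$ satisfy
$$\mathbb P(r>t)\le\zeta,\qquad\mathbb P(r>t\mid i\in S)\le\zeta,\qquad t<\zeta\delta_i.\tag{8}$$

This implies $F(t/\zeta)\le\mathbb P(r>t)/\zeta$, which is the claim. Indeed, that inequality is trivial if $\mathbb P(r>t)>\zeta$. Otherwise, each $i$ with $\delta_i>t/\zeta$ has $\mathbb P(r>t\mid i\in S)>\zeta$, and the average of these conditional probabilities over all $i\in[p]$ is $\mathbb P(r>t)$.

Assume (8). In what follows, constants $C$ do not depend on $\zeta$.

**Step 1: most atoms are recovered.** Put $s=32K(2e)^kt/\eta$. Then $t\le s\le C\zeta\delta_i$, so $s$ is as small as we wish. Since $N\le(2e)^k$, part (a) gives
$$F(s)\le\zeta+\eta/32+8k\lambda^2/p\le\eta/8.$$
For each $j$ with $\delta_j\le s$, fix an index $l(j)$ with $\sin\angle(a_j,b_{l(j)})\le s$.

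**Step 2: a random quotient.** Form $\Omega\subset[p']$ by including each index independently with probability $\beta=\eta/(400k\lambda^2)$. Let
$$U=\operatorname{span}\big(\{a_i\}\cup\{b_l:l\in\Omega\}\big),$$
and let a bar denote projection onto $U^\perp$. For $p\ge1/\beta$ we have $\mathbb E\dim U\le3\beta p$. Call $\Omega$ *admissible* if $\dim U\le6\beta p$. This has probability at least $1/2$.

For admissible $\Omega$, set
$$J=\{j:\ \delta_j\le s,\ \|P_Ua_j\|^2\le\sigma^2/(8k)\}.$$
The second condition excludes at most $8k\lambda^2\dim U\le\eta p/8$ indices, including $i$. So $|J|\ge(1-\eta/4)p$. For $2k$-sparse $z$ supported in $J$, we have $\|P_UAz\|\le\sigma\|z\|/2$, and hence
$$\|\bar Az\|\ge\tfrac12\|Az\|\ge\tfrac\sigma2\|z\|.\tag{9}$$

Lemmas A.1 and A.2 therefore apply to $\bar A_J$, with parameters $k-1$, $\sigma/2$ and $2\lambda$. For the rest of this proof, alignment and anchors refer to this projected model. We write $\bar e$ and $\bar\theta$ for its versions of $e$ and $\theta$. Its alignment threshold is at least $\sigma/(8k)$.

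For $j\in J$, the vector $\bar b_{l(j)}$ lies within $s$ of the line through $\bar a_j$ and has norm at least $(1-s)/2-s\ge1/4$. For small $s$, it is aligned with every $(k-1)$-subset of $J$ containing $j$. Its anchor is therefore $j$.

Call $j\in J$ *solitary* if $l(j)$ is the only index $l$ for which $\bar b_l$ has anchor $j$. Every other element of $J$ is the anchor of at least two atoms. So the number of solitary indices is at least
$$2|J|-p'\ge\eta p/2.$$

Draw a uniform $(k-1)$-subset $I$ of $[p]\setminus\{i\}$, independently of $\Omega$, and put $S=I\cup\{i\}$. Let $\mathcal E$ be the event that $\Omega$ is admissible and all elements of $I$ are solitary. For $p\ge4k/\eta$,
$$\mathbb P(\mathcal E)\ge c_0:=\tfrac12(\eta/4)^{k-1}.\tag{10}$$

**Step 3: two consequences of $\mathcal E$.** First, on $\mathcal E$,
$$e(S,V_T)\ge c_1\delta_i\quad\text{for all }T,\qquad c_1=\sigma^2/(32k).\tag{11}$$
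Suppose not. By Lemma A.1(i) for the original model, each atom in $T$ can be written as $b_l=\alpha a_i+A_Iz+y$, with $\|y\|\le\sigma\delta_i/(32k)$. The definition of $\delta_i$ gives $\|A_Iz\|\ge\delta_i-\|y\|$. By (9),
$$\|\bar b_l\|\ge\tfrac12(\delta_i-\|y\|)-\|y\|\ge\delta_i/4.$$
Since $\operatorname{dist}(\bar b_l,\bar X_I)\le\|y\|$, the vector $\bar b_l$ is aligned with $I$. Thus $k$ atoms have anchors among $k-1$ solitary indices, which is impossible.

Second, suppose that $\mathcal E$ holds, that $x=A_S\gamma_S$ lies within $t$ of $V_T$, and that $T$ meets $\Omega$. Then at least one of the following holds:
$$\text{some }(k-1)\text{-set }T'\text{ has }\ \bar e(I,\bar V_{T'})>\bar\theta\ \text{ and }\ \operatorname{dist}(\bar A_I\gamma_I,\bar V_{T'})\le t;\tag{12}$$
$$|\gamma_i|\le C\zeta\,(1+\|\gamma_I\|_1).\tag{13}$$
To see this, obtain $T'$ by deleting an element of $\Omega$ from $T$. Then $\bar x=\bar A_I\gamma_I$ lies within $t$ of $\bar V_{T'}$.

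If (12) fails, then $\bar e(I,\bar V_{T'})\le\bar\theta$. By Lemma A.1, the $k-1$ projected atoms in $T'$ are nonzero and have anchors in $I$. These indices are solitary, so $T'=\{l(j):j\in I\}$. Each $a_j$ with $j\in I$ is then within $s$ of $V_T$, and consequently $|\gamma_i|\operatorname{dist}(a_i,V_T)\le t+s\|\gamma_I\|_1$. If $\gamma_i=0$, (13) is trivial. Otherwise (11) gives
$$c_1\delta_i\le e(S,V_T)\le ks+\frac{t+s\|\gamma_I\|_1}{|\gamma_i|}.$$
Since $t\le s\le C\zeta\delta_i$, this implies (13) for small $\zeta$.

**Step 4: repeated sampling on one support.** Choose an integer $M$, independent of $\zeta$, such that $\exp(-\beta M^{1/k})\le c_0/2$. Draw $M$ independent coefficient vectors on $S$, independently of $\Omega$. Let $x_1,\dots,x_M$ be the resulting signals and $T_1,\dots,T_M$ their optimal supports, with ties broken by a fixed rule. We cover $\mathcal E$ by its intersections with four events.

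1. *Some $r(x_u)$ exceeds $t$.* By (8), this has probability at most $M\zeta$.

2. *All residuals are at most $t$, and $T_u=T_v$ for some $u<v$.* Condition on $\Omega$, $I$ and $x_u$. On $\mathcal E$, (4) and (11) bound the probability that $x_v$ is within $t$ of $V_{T_u}$ by $3\kappa\zeta/c_1$. The contribution is at most $CM^2\zeta$.

3. *The $T_u$ are distinct and none meets $\Omega$.* The union of $M$ distinct $k$-sets has at least $M^{1/k}$ elements, and $\Omega$ is independent of the $T_u$. The contribution is at most $c_0/2$.

4. *Some $T_u$ meets $\Omega$ and $r(x_u)\le t$.* On $\mathcal E$, the signal $x_u$ then satisfies (12) or (13). Given an admissible $\Omega$ and given $I\subset J$, the set $I$ is uniform in $J$. Also $\binom{p'}{k-1}/\binom{|J|}{k-1}\le(3e)^k$. Lemma A.2 thus bounds the probability of (12) by $Ct\le C\zeta$. By independence, (A2) and $\mathbb E\|\gamma_I\|_1\le k$, (13) also has probability at most $C\zeta$. The contribution is at most $CM\zeta$.

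Comparing with (10) gives $c_0\le c_0/2+CM^2\zeta$, which is false for small $\zeta$. ∎

### A.4 Passing to the training sample

Let $\mathbb P_n$ be the empirical distribution of the samples. We remove the ambient dimension by a random projection, an idea used for margin classifiers by Arriaga and Vempala (2006). Constants in the next lemma are absolute.

**Lemma A.3.** *With probability at least $1-\xi$, for all $\hat D\in\mathcal D_{p'}$ and $t>0$,*
$$\mathbb P(r>4t)\le2\,\mathbb P_n(r>t)+\varepsilon_n.$$

*Proof.* We use two standard facts.

* Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993). Let a class of sets have growth function $\Pi$, and let $\varepsilon=\frac4n\log(4\Pi(2n)/\xi')$. With probability at least $1-\xi'$, every set $E$ in the class satisfies $\mathbb P(E)-\mathbb P_n(E)\le\sqrt{\varepsilon\,\mathbb P(E)}$. Hence $\mathbb P(E)\le2\mathbb P_n(E)+\varepsilon$.
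* Warren's bound (see Goldberg and Jerrum, 1995). Any $m$ real polynomials of degree at most $g$ in $v$ variables have at most $(8egm)^v$ sign patterns.

Let $q=\lceil C(k\log p'+\log n)\rceil\ge2k$. For an arbitrary $B\in\mathbb R^{q\times p'}$, let $r_B$ be its $k$-sparse residual. Then $r_B(y)\le t$ exactly when some $T$ with $|T|\le k$ satisfies
$$\det\operatorname{Gram}(B_T)>0\quad\text{and}\quad\det\operatorname{Gram}(B_T,y)\le t^2\det\operatorname{Gram}(B_T).$$
On $2n$ points, these conditions involve $O(n(p')^k)$ polynomials of degree at most $2k+2$ in the $qp'+1$ variables $(B,t)$. The class of sets $\{r_B>t\}$ therefore has $\log\Pi(2n)\le Cp'q^2$.

Let $\Phi\in\mathbb R^{q\times d}$ have independent $N(0,1/q)$ entries. For each fixed $\Phi$, with probability at least $1-\xi/2$ over the sample,
$$\mathbb P\big(r_B(\Phi x)>t\big)\le2\,\mathbb P_n\big(r_B(\Phi x)>t\big)+\varepsilon_n/2\quad\text{for all }B,t.\tag{14}$$
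By Fubini's theorem and Markov's inequality, with probability at least $1-\xi$ the sample is such that (14) holds for a set of $\Phi$ of probability at least $1/2$. Fix such a sample and any $\hat D$.

For fixed $x$ and $T$, the vector $\Phi P_{V_T}^\perp x$ is independent of the restriction of $\Phi$ to $V_T$. So $\operatorname{dist}(\Phi x,\Phi V_T)^2$ is distributed as $\operatorname{dist}(x,V_T)^2\chi^2_{q-\dim V_T}/q$. By the chi-square tail bounds and a union bound over $T$, the relation
$$r(x)/2\le r_{\Phi\hat D}(\Phi x)\le2r(x)\tag{15}$$
fails with probability at most $2(p')^ke^{-cq}\le1/(8n)$.

Consequently, with probability at least $3/4$ over $\Phi$, (15) holds at all $n$ sample points and outside a set of $\mathbb P$-measure at most $1/n$. Some such $\Phi$ also satisfies (14). For this $\Phi$,
$$\mathbb P(r>4t)\le\mathbb P\big(r_{\Phi\hat D}(\Phi x)>2t\big)+\frac1n\le2\,\mathbb P_n(r>t)+\frac{\varepsilon_n}2+\frac1n.$$
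Since $1/n\le\varepsilon_n/2$, the lemma follows. ∎

*Proof of Theorem 3.2.* Work on the event of Lemma A.3.

(a) Markov's inequality gives $\mathbb P(r>t)\le64\mathcal R_n/t^2+\varepsilon_n$. Integrating Lemma 3.1(a) as in (1), we obtain
$$d(D_0,\hat D)\le\frac{128\mathcal R_n}{t^2}+4KNt+\frac{8k\lambda^2p'}{p^2}+2\varepsilon_n.$$
Take $t=4(\mathcal R_n/(KN))^{1/3}$, or let $t\to0$ if $\mathcal R_n=0$.

(b) Let $C_1$ be the constant in Lemma 3.1(b). Then
$$F(s)\le2C_1\,\mathbb P_n\big(r>s/(4C_1)\big)+C_1\varepsilon_n,$$
and integrating gives the first claim. Now suppose $C_1\varepsilon_n\le1/(2p)$. Since $F(s)$ is either zero or at least $1/p$, it follows that $F(s)\le4C_1\mathbb P_n(r>s/(4C_1))$. Integrating gives the second claim.

The population statements follow in the same way, without Lemma A.3. ∎

## B Optimality Constructions

Each construction discards $m\ge1$ true atoms, called *lost*, keeps the others, and adds new vectors. Added vectors are normalized, and unused columns are filled with duplicates. By (A1), distinct true atoms satisfy $\|a_i\pm a_j\|^2\ge2\sigma^2$.

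### B.1 The risk term

**Lemma B.1.** *If $p'\ge(2+\eta)p$ and $1\le m\le cp$, some $\hat D\in\mathcal D_{p'}$ has $d(D_0,\hat D)\ge\sigma^2m/p$ and $\mathcal R(\hat D)\le C(m/p)^3L^{-2k}$.*

*Proof.* Let $u$ be a kept atom. Giving index $j$ a *weight* $w\ne0$ means adding the vector $a_j+wu/\epsilon$. We use finitely many weights. For small enough $\epsilon$, all added directions are so close to $\pm u$ that $d(D_0,\hat D)\ge\sigma^2m/p$.

Choose an available weight $w_j$ for each $j\in S$. The corresponding vectors span a space containing $A_Sz$ for every $z\perp w$. Since $\|A_S\|\le\sqrt k$,
$$r(x)\le\sqrt k\,|\langle w,\gamma_S\rangle|/\|w\|.\tag{16}$$
Moreover, $r(x)=0$ unless $S$ contains a lost index, which has probability at most $km/p$.

*A moment bound.* Let $g$ and $g_0$ be the largest and smallest of the $|\gamma_j|$ with $j\in S$. Put $Q=g/g_0$ and $Z=Q^{1/28}$. By Hölder's inequality, the third moment assumption and (A2),
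$$\mathbb E\,g^2Z^4\le(\mathbb Eg^3)^{5/7}\big(\mathbb Eg_0^{-1/2}\big)^{2/7}\le C.\tag{17}$$

*A grid.* Define $\alpha>0$ by $(1+\alpha)^k=1+1/28$. For each integer $M\ge1$ there is a set $G_M$ of at most $CM$ irrational numbers, all of modulus at least $1/(2M)$, such that
$$\operatorname{dist}(v,G_M)\le\max(1,|v|)^{1+\alpha}/M\qquad\text{for all }v\in\mathbb R.\tag{18}$$
On $[-1,1]$, take the nonzero multiples of $1/(\sqrt2M)$. For each integer $h\ge0$ with $2^{h\alpha}\le2M$, cover $\{2^h\le|v|\le2^{h+1}\}$ to accuracy $2^{h(1+\alpha)}/M$ by $O(M2^{-h\alpha})$ of its irrational points. These counts sum to at most $CM$. Any remaining $v$ has $|v|^{1+\alpha}/M\ge2|v|$, so a grid point in $[-1,1]$ suffices.

For integers $M,M'\ge1$ and $H\in\{M,M'\}$, put
$$\mathcal W_H=\big\{o+v/P:\ o\in\{0,1\},\ v\in G_H,\ P\in\{M^h,M^hM':0\le h<k\}\big\}.$$
These numbers are irrational, hence nonzero, and $|\mathcal W_H|\le C_2H$ for some $C_2=C_2(k)\ge1$.

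*Case $2+\eta\le L\le4C_2$.* Give every index the weight $1$. Give each lost index all weights in $G_M$ as well, where $M=\lfloor\eta p/(Cm)\rfloor\ge1$. This uses at most $(2+\eta)p$ atoms.

If $i\in S$ is lost, take $w_j=1$ for $j\ne i$, and let $w_i$ be the grid point nearest to $-\sum_{j\ne i}\gamma_j/\gamma_i$. Then $\|w\|\ge1$, and (18) gives
$$|\langle w,\gamma_S\rangle|\le|\gamma_i|\,(kg/|\gamma_i|)^{1+\alpha}/M\le k^2gZ/M.$$
By (16) and (17), $\mathcal R\le C(m/p)M^{-2}\le C(m/p)^3$. This suffices because $L$ is bounded.

*Case $L>4C_2$.* Take $M=\lfloor L/(4C_2)\rfloor$ and $M'=\lfloor p'/(4C_2m)\rfloor$. Give every index the weights $\mathcal W_M$, and give each lost index the weights $\mathcal W_{M'}$ as well. This uses at most $p+p'/2\le p'$ atoms.

Suppose $S$ contains a lost index. Number its elements $1,\dots,k$ so that $|\gamma_k|=g$. Put $M_j=M'$ at one lost index and $M_j=M$ at all other indices. Let $P_j=M_1\cdots M_j$, with $P_0=1$.

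Starting from $y_0=\gamma_k$, let $v_j\in G_{M_j}$ be nearest to $-y_{j-1}P_{j-1}/\gamma_j$, and set $y_j=y_{j-1}+\gamma_jv_j/P_{j-1}$. We claim that
$$|y_j|\le g\,Q^{(1+\alpha)^j-1}/P_j\le gZ/P_j.$$
This holds for $j=0$. If it holds for $j-1$, then (18) gives
$$|y_j|\le\frac{|\gamma_j|}{P_j}\Big(\frac g{|\gamma_j|}\,Q^{(1+\alpha)^{j-1}-1}\Big)^{1+\alpha}\le\frac g{P_j}\,Q^{(1+\alpha)^j-1}.$$

The weights $w_j=\mathbf 1_{\{j=k\}}+v_j/P_{j-1}$ are available, and $\langle w,\gamma_S\rangle=y_k$. To bound their norm from below, note that $|w_k-1|=|y_k-y_{k-1}|/g\le2Z/M_1$. If $M_1\ge4Z$, then $|w_k|\ge1/2$. Otherwise $|w_1|\ge1/(2M_1)\ge1/(8Z)$. In both cases $\|w\|\ge1/(8Z)$.

Now (16) gives $r(x)\le8\sqrt k\,gZ^2/P_k$, where $P_k=M^{k-1}M'\ge cL^kp/m$. By (17), $\mathcal R\le C(m/p)P_k^{-2}\le C(m/p)^3L^{-2k}$. ∎

### B.2 The width term

Like Chidambaram et al., we use two-sparse combinations of true atoms. Let $L\ge2$ and $m=\min(p,\lfloor L\rfloor-1)\ge\min(p,L/3)$. Add $a_i+2a_j$ for every lost $i$ and every $j\ne i$. This uses at most $(m+1)p\le p'$ atoms.

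For a lost $i\in S$, choose another $j\in S$. If $j$ is kept, then $a_i$ is spanned by $a_j$ and $a_i+2a_j$. If $j$ is lost, it is spanned by $a_i+2a_j$ and $a_j+2a_i$. So the learned atoms lying in $X_S$ span $X_S$, and some $k$ of them form a basis. Hence $\mathcal R=\mathcal R_n=0$.

The difference between a true atom and a normalized added vector, with either sign, is $Az$ for a 3-sparse $z$ having an entry of modulus at least $1/3$. By (A1),
$$d(D_0,\hat D)\ge\frac{\sigma^2m}{9p}\ge\frac{\sigma^2}{27}\min\{1,p'/p^2\}.\tag{19}$$

### B.3 The sampling term

Let $m=\min\{\lfloor p/2\rfloor,\lfloor p(p'-p)/(kn)\rfloor\}$, and suppose $m\ge1$. Discard the $m$ atoms used least often by the training samples. At most $mkn/p\le p'-p$ samples involve them. For each such sample $x$, add $u+\epsilon x$, where $u$ is a kept atom. Then $x$ lies in the span of two learned atoms. For small $\epsilon$,
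$$\mathcal R_n(\hat D)=0,\qquad d(D_0,\hat D)\ge\sigma^2m/p.\tag{20}$$

*Proof of Theorem 3.3.* Part (c) is (20).

For (a) and (b), apply Lemma B.1 with $m=\lfloor cp\min\{1,(L^{2k}\rho)^{1/3}\}\rfloor$, taking $c$ small enough that $\mathcal R\le\rho/10$. By Markov's inequality, $\mathcal R_n\le\rho$ with probability at least $0.9$. This supplies the first term. The second comes from (19), and the third from (20), since $p'-p\ge p'/2$.

If either choice of $m$ rounds to zero, the corresponding term, capped at one, is at most $C/p$. It is then already covered by (19). Taking the best of the constructions gives the sum of the terms up to a constant. ∎

## C Pruning Guarantees

*Proof of Theorem 4.1.* The last inequality is Theorem 3.2(b) at width $p$, with $\eta=1$, and it holds uniformly over $\mathcal D_p$. The middle inequality holds because deleting columns cannot reduce the error.

For the first inequality, let $D^*$ consist of $p$ columns of $\hat D$ that include a nearest atom to each $a_i$. Its residual satisfies
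$$r(x)^2\le\Big(\sum_{i\in S}|\gamma_i|\delta_i\Big)^2\le k\sum_i\gamma_i^2\delta_i^2.$$
Averaging over the sample and using (1),
$$\mathcal R_n(\tilde D)\le\mathcal R_n(D^*)\le\frac{k\Gamma_n}{2p}\sum_i\delta_i^2\le\frac{k\Gamma_n}2\,d(D_0,\hat D).\qquad∎$$
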